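\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{Id}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
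\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Final State Observability from Thick Sets for Real L\'evy Processes that Hit Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the semigroup of every real-valued L\'evy process that hits points satisfies a final state observability estimate in $L_2(\R)$ from every thick set. The estimate holds in every positive time if the paths have unbounded variation, and in sufficiently large time otherwise. The time and the constant are bounded in terms of the integral in Kesten's criterion. No symmetry, scaling or dissipation is assumed, so the result covers the asymmetric Cauchy processes and some processes without transition densities. For stable processes we show that hitting points is also necessary. If the symmetrised process hits points, we obtain observability in $L_p(\R)$ for all $p\in[1,\infty]$. The proof combines an observability criterion for normal semigroups, based on superharmonic functions, with an uncertainty principle for sublevel sets of L\'evy symbols.
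\end{abstract}

\section{Introduction}

Let $Z=(Z_t)_{t\ge0}$ be a real-valued L\'evy process with symbol $\psi$, i.e., $\EE\,\e^{i\xi Z_t}=\e^{-t\psi(\xi)}$. Its semigroup $S(t)f:=\EE f(\cdot+Z_t)$ consists of the Fourier multipliers $\e^{-t\psi(D)}$, where $D:=-i\,\mathrm{d}/\mathrm{d}x$. For a measurable set $E\subseteq\R$ and $T>0$ we study the system
\[
 \dot u(t)=-\psi(D)u(t),\qquad u(0)=f\in L_2(\R),\qquad y(t)=u(t)|_E\qquad(t\in[0,T]),
\]
and ask for a \emph{final state observability estimate}
\begin{equation}\label{OBS}\tag{OBS}
 \forall f\in L_2(\R):\quad \norm{S(T)f}_{L_2(\R)}\le C_{\mathrm{obs}}\Bigl(\int_0^T\norm{S(t)f}_{L_2(E)}^2\drm t\Bigr)^{1/2}.
\end{equation}
By duality, \eqref{OBS} says that the forward equation $\dot u=-\overline\psi(D)u+\1_Ev$ is null-controllable in time $T$ with $L_2$-controls of cost at most $C_{\mathrm{obs}}$. A necessary condition is that $E$ be \emph{thick}. This means that $E$ is \emph{$(\rho,L)$-thick} for some $\rho\in(0,1]$ and $L>0$, i.e., $|E\cap(x,x+L)|\ge\rho L$ for all $x\in\R$.

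Thickness is sufficient for the heat equation \cite{EV,WWZZ} and for $\psi(\xi)=|\xi|^\alpha$ with $\alpha>1$ \cite{AB}, but not for $\alpha\le1$ \cite{Koe,Lis}. Alphonse and Koenig \cite[Section 1.1]{AK} ask for which radial multipliers it is sufficient. General L\'evy processes were treated by Gallaun, Meichsner and Seifert \cite{GMS}, who extended the Lebeau--Robbiano method \cite{LR,Mil,DM} to general rates. On the line, their argument gives observability from thick sets if
\begin{equation}\label{DISS}\tag{DISS}
 \Re\psi(\xi)\ge g(|\xi|),\quad\text{where $\lambda\mapsto g(\lambda)/\lambda$ is increasing and }\int^\infty\frac{\mathrm d\lambda}{g(\lambda)}<\infty .
\end{equation}
This condition requires all high frequencies to be strongly damped, and it makes no use of $\Im\psi$.

In this paper we show that a property of the paths is enough. The process $Z$ \emph{hits points} if the set of all $x\in\R$ with $\PP(Z_t=x\text{ for some }t>0)>0$ has positive Lebesgue measure. By the theorem of Kesten and Bretagnolle \cite{Kes,Bre}, this is equivalent to
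\begin{equation}\label{HIT}\tag{HIT}
 \kappa(q):=\int_\R\Re\frac1{q+\psi(\xi)}\drm\xi<\infty\qquad\text{for one, and then all, }q>0 .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for every $(\rho,L)$-thick set and all sufficiently large $q$,
\[
 \eqref{HIT}\implies\eqref{OBS}\quad\text{with}\quad T=KL\kappa(q),\qquad C_{\mathrm{obs}}=\e^{KLq\kappa(q)},
\]
where $K$ depends only on $\rho$. If the paths have unbounded variation, then $\kappa(q)\to0$ as $q\to\infty$, so every $T>0$ is admissible. For stable processes we also prove the converse: they are observable from every thick set in finite time if and only if they hit points. We do not claim a converse for general L\'evy processes, and all our results on such processes are one-dimensional.

The theorem shows that observability is not governed by the strength of the dissipation. An asymmetric Cauchy process has $\Re\psi(\xi)=c|\xi|$ and is observable from every thick set in every time. The more dissipative symbol $|\xi|\ln(1+|\xi|)$ is not observable in any time, even from the complement of an interval. Moreover, every process of unbounded variation with jumps of only one sign is covered, although for such a process $\Re\psi$ may tend to zero along an unbounded sequence of frequencies.

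There are two difficulties. First, \eqref{HIT} gives no dissipation estimate which could be iterated. In Section~\ref{sec:abstract} we replace the iteration by a maximum principle in the spectral parameter. Second, the sets $\{|\psi|\le r\}$ may consist of many intervals far apart from each other, and \eqref{HIT} controls their measure but not their diameter. In Section~\ref{sec:UP} we prove an uncertainty principle for such sets by using their additive structure. Section~\ref{sec:levy} contains the main theorem and a version in $L_p(\R)$ under a stronger assumption. Section~\ref{sec:stable} treats stable processes and further examples.

We write $\norm f$ and $\norm f_E$ for the norms of $L_2(\R)$ and $L_2(E)$. The \emph{spectrum} of a function is the support of its Fourier transform. The open disc with centre $\zeta$ and radius $R$ is $B(\zeta,R)$, and $\cM_Rv(\zeta)$ is the mean of $v$ over its boundary.

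\section{A Sufficient Criterion for Final State Observability}\label{sec:abstract}

In this section $X,Y$ are complex Hilbert spaces, $C\in\cL(X,Y)$ satisfies $\norm C\le1$, and $H$ is a normal operator in $X$ with spectral measure $P$. The following theorem assumes uncertainty principles on discs in the spectral plane, with constants controlled by a single superharmonic function.

\begin{theorem}\label{thm:abstract}
There is an absolute constant $q_*\ge16$ with the following property. Let $q\ge q_*$, $\sigma(H)\subseteq\{\Re z\ge q\}$ and $S(t):=\e^{-t(H-q)}$. Let $\tau>0$, and let $W$ be continuous on $\{\Re z\ge0\}$ and superharmonic on $\{\Re z>0\}$, with
\[
 0\le W(z)\le\tau\Re z .
\]
Assume that for every $\zeta\in\C$ with $\dist(\zeta,\sigma(H))\le1$ we have, with $r:=\Re\zeta$,
\begin{equation}\label{eq:localUP}
 \forall x\in\ran P(B(\zeta,r/4)):\quad r\norm x_X\le\exp\bigl(W(\zeta)-\cM_{r/8}W(\zeta)\bigr)\norm{Cx}_Y .
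\end{equation}
Then for all $T\ge5\tau$ and $f\in X$,
\[
 \norm{S(T)f}_X\le\e^{5\tau q}\Bigl(\int_0^T\norm{CS(t)f}_Y^2\drm t\Bigr)^{1/2}.
\]
\end{theorem}

\begin{remark}
Let $H-q\ge0$ be self-adjoint and satisfy an uncertainty principle with constant $\e^{F(r)}\ge r$ below the energy $r$, where $F$ is increasing. Then one can take for $W$ a multiple of $\int_{q/2}^\infty\min\{\Re z,t\}F(2t)t^{-2}\drm t$, provided $\int^\infty F(t)t^{-2}\drm t<\infty$. Up to an integration by parts, this is the integrability condition of \cite[Theorem 2.1]{GMS}. The additional freedom in Theorem~\ref{thm:abstract} is that $W$ may depend on $\Im z$.

The function $W$ plays the role that Blaschke products play for diagonal systems with finitely many inputs \cite{FR,JPP}, but the spectrum may now be continuous. The quantity \eqref{eq:s} below is suggested by the Hautus test; see \cite{RW,DM} for its infinite-dimensional versions.
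\end{remark}

For fixed $f\in X$ we define
\begin{equation}\label{eq:s}
 s(z):=\inf_{x\in D(H)}\bigl(\norm{f-(H-z)x}_X+\norm{Cx}_Y\bigr)\qquad(z\in\C).
\end{equation}
This function is upper semicontinuous and bounded by $\norm f_X$. The next lemma, valid for every normal $H$, shows that $\ln s$ is almost subharmonic even across the spectrum.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item If $\dist(z,\sigma(H))\ge1$, then $s(z)=\norm{C(H-z)^{-1}f}_Y$. In particular, $\ln s$ satisfies the sub-mean value inequality on $\{\dist(\cdot,\sigma(H))>1\}$.
\item Let $\zeta\in\C$ and $R,\Lambda\ge1$ be such that $\norm x_X\le\Lambda\norm{Cx}_Y$ on $\ran P(B(\zeta,2R))$. Then
\begin{align}
 \ln s(\zeta)&\le\cM_R(\ln s)(\zeta)+\ln(6R\Lambda),\label{eq:submean}\\
 \norm{P(B(\zeta,R/2))f}_X&\le12R\Lambda\sup_{|z-\zeta|=R}s(z).\label{eq:recover}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
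(a) For one inequality take $x=(H-z)^{-1}f$. The other follows from $C(H-z)^{-1}f=C(H-z)^{-1}(f-(H-z)x)+Cx$.

(b) Let $P_0:=P(B(\zeta,2R))$. By assumption there is $J\in\cL(Y,\ran P_0)$ with $JCP_0=P_0$ and $\norm J\le\Lambda$. The operator $Q(z):=(H-z)^{-1}(\id-P_0)$, defined by the functional calculus, is holomorphic in $z\in B(\zeta,2R)$. Equip $X\times Y$ with the sum norm and set
\[
 \Pi(z)(g,y):=\bigl(P_0g-(H-z)Jw,\;w-CJw\bigr),\qquad\text{where }w:=y-CQ(z)g .
\]
Then $\Pi$ is holomorphic on $B(\zeta,2R)$ and has the following three properties. First,
\[
 \Pi(z)(g,y)=(g-(H-z)x,\;y-Cx)\quad\text{with }x=Q(z)g+Jw\in D(H).
\]
Second, $\Pi(z)((H-z)x,Cx)=0$ for all $x\in D(H)$, since in this case $w=CP_0x$. Third, for $|z-\zeta|\le R$ we have $\norm{Q(z)}\le1$ and $\norm{(H-z)P_0}\le3R$, hence $\norm{\Pi(z)}\le 2+\Lambda+3R\Lambda\le6R\Lambda$. Consequently $\Phi(z):=\Pi(z)(f,0)$ satisfies
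\[
 s(z)\le\norm{\Phi(z)}\le6R\Lambda\,s(z)\qquad(|z-\zeta|\le R).
\]
As $\ln\norm\Phi$ is subharmonic, \eqref{eq:submean} follows. The first component of $\Phi$ is $\Phi_1(z)=f-(H-z)x(z)$ with a holomorphic function $x$. With $P_1:=P(B(\zeta,R/2))$, Cauchy's theorem therefore gives
\[
 P_1f=\frac1{2\pi i}\oint_{|z-\zeta|=R}(z-H)^{-1}P_1\Phi_1(z)\drm z .
\]
Since $\norm{(z-H)^{-1}P_1}\le2/R$ on the circle, we obtain \eqref{eq:recover}.
\end{proof}

We also need the maximum principle with only one circle around each point.

\begin{lemma}\label{lem:max}
Let $\Omega\subseteq\C$ be an open half-plane or strip. Let $v\colon\overline\Omega\to[-\infty,\infty)$ be upper semicontinuous and bounded above, with $v\le0$ on $\partial\Omega$. Assume that for every $\zeta\in\Omega$ there is $R>0$ with $B(\zeta,R)\subseteq\Omega$ and $v(\zeta)\le\cM_Rv(\zeta)$. Then $v\le0$.
\end{lemma}

\begin{proof}
Let $\dist(z_0,\Omega)\ge1$, $\delta>0$ and $v_\delta:=v-\delta\ln|\cdot-z_0|$. If $v_\delta$ is positive somewhere, its maximum points form a non-empty compact subset of $\Omega$. The mean value inequality fails at a maximum point of largest modulus. Hence $v_\delta\le0$, and we let $\delta\to0$.
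\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
\textit{Step 1. A bound for $s$.} By Lemma~\ref{lem:local}(a), $s(iy)=\norm{C(H-iy)^{-1}f}_Y$ for $y\in\R$. This is a bounded continuous function of $y$, and by Plancherel's theorem
\begin{equation}\label{eq:planch}
 \int_\R s(iy)^2\drm y=2\pi\int_0^\infty\norm{C\e^{-tH}f}_Y^2\drm t .
\end{equation}
Let $U$ be its Poisson integral on $\{\Re z>0\}$. For $\delta>0$ we apply Lemma~\ref{lem:max} to
\[
 v:=\ln s-W-\ln(U+\delta).
\]
The functions $-W$ and $-\ln(U+\delta)$ are subharmonic. If $\dist(\zeta,\sigma(H))>1$, the mean value inequality for $v$ thus holds on small circles around $\zeta$. Otherwise, \eqref{eq:localUP} allows us to use Lemma~\ref{lem:local}(b) with $R=r/8$ and $\Lambda=r^{-1}\exp(W(\zeta)-\cM_RW(\zeta))$. Here $\Lambda\ge1$ because $P(B(\zeta,r/4))\ne0$. Since
\begin{equation}\label{eq:Lambda}
 \ln(6R\Lambda)\le W(\zeta)-\cM_RW(\zeta)\le\tau r,
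\end{equation}
\eqref{eq:submean} gives $v(\zeta)\le\cM_Rv(\zeta)$. Therefore $v\le0$, and $\delta\to0$ yields $s\le\e^WU$.

\textit{Step 2. Summation over the spectrum.} For $k\ge0$ let $r_k:=2^kq$ and $\sigma_k:=\{z\in\sigma(H):r_k\le\Re z<2r_k\}$. Let $\mathcal Z_k$ be a maximal $r_k/16$-separated subset of $\sigma_k$. The discs $B(\zeta,\Re\zeta/16)$, $\zeta\in\mathcal Z_k$, cover $\sigma_k$. For $\zeta\in\mathcal Z_k$ and $r=\Re\zeta$, we get from \eqref{eq:recover}, \eqref{eq:Lambda}, Step 1 and Harnack's inequality
\[
 \norm{P(B(\zeta,r/16))f}_X\le2\e^{\tau r}\e^{9\tau r/8}\cdot\tfrac97U(\zeta)\le3\e^{5\tau r_k}U(\zeta).
\]
Now $U^2$ is at most the Poisson integral of $s(iy)^2$. By separation, the Poisson kernels of the points of $\mathcal Z_k$ sum to at most an absolute multiple of $1/r_k$. Together with \eqref{eq:planch} this gives, with an absolute constant $c$,
\[
 \norm{\e^{-5\tau H}f}_X^2\le\sum_{k\ge0}\e^{-10\tau r_k}\norm{P(\sigma_k)f}_X^2\le\frac cq\int_0^\infty\norm{C\e^{-tH}f}_Y^2\drm t .
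\]

\textit{Step 3. Finite time.} The part of the last integral over $(5\tau,\infty)$ is at most $\norm{\e^{-5\tau H}f}_X^2/(2q)$. For $q\ge q_*:=\max\{16,2c\}$ it can be absorbed, and we obtain
\[
 \e^{-10\tau q}\norm{S(5\tau)f}_X^2\le\int_0^{5\tau}\norm{CS(t)f}_Y^2\drm t .
\]
Since the $S(t)$ are contractions, the theorem follows.
\end{proof}

\section{An Uncertainty Principle for Sublevel Sets of Subadditive Functions}\label{sec:UP}

The next theorem bounds the constant in the uncertainty principle by volume growth. The diameter of the spectrum does not enter.

\begin{theorem}\label{thm:UP}
For every $\rho\in(0,1]$ there exist $K,N_0\ge1$ such that the following holds. Let $N\ge N_0$, and let $d\colon\R\to[0,\infty)$ be continuous, even and subadditive, with
\begin{equation}\label{eq:growth}
 |\{d\le t\}|\le Nt^{10}\quad(t\ge1)\qquad\text{and}\qquad[-N^{2/5},N^{2/5}]\subseteq\{d\le1\}.
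\end{equation}
Then $\norm f\le\e^{KN}\norm f_E$ for every $(\rho,1)$-thick set $E$ and every $f\in L_2(\R)$ with spectrum in a translate of $\{d\le1\}$.
\end{theorem}

\begin{remark}
Kovrijkine's form of the Logvinenko--Sereda theorem \cite[Theorem 1]{Kov} states that, with an absolute constant $c$,
\begin{equation}\label{eq:Kov}
 \norm f\le(c/\rho)^{c(Lb+1)}\norm f_E
\end{equation}
if $E$ is $(\rho,L)$-thick and the spectrum of $f$ lies in an interval of length $b$. His estimate for $n$ intervals \cite[Theorem 2]{Kov} is doubly exponential in $n$, which is too large for our purpose. Nazarov's version of Tur\'an's lemma \cite{Naz} has the right exponential dependence, but concerns exponential sums. Step 1 of our proof adapts an argument from additive combinatorics which places a set of polynomial growth in a Bohr set; see \cite{GR,San}.
\end{remark}

We start with sets which contain intervals. The proof follows the classical approach to Tur\'an's lemma through the Laplace transform (see \cite{Naz}), with the function $s$ in place of a rational function.

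\begin{lemma}\label{lem:turan}
Let $\Sigma$ be the union of $n\geq1$ intervals $[\lambda_j-\frac12,\lambda_j+\frac12]$ with distinct $\lambda_j\in\Z$. Let $\ell\in(0,1]$, $x_k\in[k,k+1]$ for $k\in\Z$, and $F:=\bigcup_k[x_k-\ell,x_k+\ell]$. Then every $f\in L_2(\R)$ with spectrum in $\Sigma$ satisfies
\[
 \norm f\le\exp\bigl(cn\ln^2(\e/\ell)\bigr)\norm f_F
\]
with an absolute constant $c$.
\end{lemma}

\begin{proof}
All constants $c_i>0$ are absolute. Let $X$ be the space of $L_2$-functions with spectrum in $\Sigma$, let $H:=D$ on $X$, and let $C$ be the restriction to $\bigcup_k[x_k-\ell/2,x_k+\ell/2]$. This set is $(\ell/3,3)$-thick. By \eqref{eq:Kov}, Lemma~\ref{lem:local}(b) applies at every $\zeta$ with $R=1$ and $\ln(6\Lambda)\le a:=c_1\ln(\e/\ell)$.

Let $b\ge2n$ and $\Omega:=\{|\Im z|<b\}$. For $z\in\partial\Omega$ the resolvent $(D-z)^{-1}$ is the convolution with a kernel of modulus $\e^{-b|t|}$ on a half-line. Splitting the kernel at $|t|=\ell/2$, we get
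\[
 s(z)\le\eta:=\norm f_F+\e^{-b\ell/2}\norm f\qquad(z\in\partial\Omega).
\]
Consider
\[
 w(z):=\ln\frac{|z+3ib|^2}{1+|z|^2},\qquad W(z):=c_2a\sum_{j=1}^nw(z-\lambda_j).
\]
On $\overline\Omega$ we have $w\ge0$ and $-\Delta w=4(1+|z|^2)^{-2}$. Hence $W$ is superharmonic, and if $c_2$ is large enough, then $W(\zeta)-\cM_1W(\zeta)\ge a$ whenever $\dist(\zeta,\Sigma)\le1$. For $f\neq0$, Lemmas~\ref{lem:local} and~\ref{lem:max}, applied to $\ln s-W-\ln\eta$, give $s\le\eta\,\e^W$ on $\Omega$.

To bound $W$, note that $w(z)\le\ln\bigl(1+15b^2/(1+(\Re z)^2)\bigr)$ on $\Omega$. If the $\lambda_j$ are ordered by their distance from $\Re z$, then $1+(\Re z-\lambda_j)^2\ge1+(j-1)^2/4\ge j^2/5$. Thus
\[
 W(z)\le c_2a\sum_{j=1}^n\ln(76b^2/j^2)\le c_3an\ln(\e b/n).
\]
Summing \eqref{eq:recover} over $\zeta=\lambda_1,\dots,\lambda_n$, we arrive at
\[
 \norm f\le\exp\bigl(c_4an\ln(\e b/n)\bigr)\bigl(\norm f_F+\e^{-b\ell/2}\norm f\bigr).
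\]
For $b=c_5n/\ell^2$ with $c_5$ large, the last term can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UP}]
After a modulation, the spectrum of $f$ lies in $\Gamma:=\{d\le1\}$. In particular, $f$ is continuous. Implicit constants and the constants $K_i$ depend only on $\rho$, and $N$ is large in terms of $\rho$. Put
\[
 \varepsilon:=\e^{-112/\rho},\qquad\delta:=\varepsilon^2/16,\qquad I:=\int_\R\e^{-d(\xi)}\drm\xi .
\]
By \eqref{eq:growth}, $1\le I\le\int\e^{-d/2}\le c_0N$ with an absolute constant $c_0\ge1$. Hence
\[
 Q:=\ln(\e c_0N/I)\quad\text{satisfies}\quad1\le Q\lesssim\ln N .
\]
We shall pass from $E$ to intervals of length $\gtrsim Q^{-20}$. Since $I\lesssim N\e^{-Q}$, Lemma~\ref{lem:turan} will then give the required constant.

\textit{Step 1. Almost periods.} Consider the probability density $w:=\e^{-d}/I$ and its characteristic function $\varphi$, which is real and even. Let
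\[
 \cB:=\{h>0:|\varphi(h)|\ge1-\delta\}.
\]
Let $h\in\cB$ and let $\sigma$ be the sign of $\varphi(h)$. Then $\int|\e^{ih\xi}-\sigma|^2w(\xi)\drm\xi\le2\delta$. For $\eta\in\Gamma$ we have $w(\cdot-\eta)\le\e\,w$, and so $\int|\e^{ih(\xi+\eta)}-\sigma|^2w(\xi)\drm\xi\le2\e\delta$. The triangle inequality in $L_2(w)$ yields
\begin{equation}\label{eq:bohr}
 |\e^{ih\eta}-1|\le(1+\sqrt\e)\sqrt{2\delta}\le\varepsilon\qquad(h\in\cB,\ \eta\in\Gamma).
\end{equation}
By the second condition in \eqref{eq:growth}, this forces $\cB\subseteq(0,2N^{-2/5}]$.

Next we bound $|\cB|$ from below. By Jensen's inequality, $\exp(\frac12\int d\cdot w)\le I^{-1}\int\e^{-d/2}\le\e^Q$, so $\int d\cdot w\le2Q$. By subadditivity and Markov's inequality, the convolution power $w^{*k}$ has mass at least $\frac12$ on $\{d\le4kQ\}$. Moreover $\norm w^2\le1/I\le\e^Q/N$. The Cauchy--Schwarz inequality and Plancherel's theorem give
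\[
 \frac1{4N(4kQ)^{10}}\le\norm{w^{*k}}^2=\frac1{2\pi}\int_\R|\varphi|^{2k}\le\frac{|\cB|}\pi+(1-\delta)^{2k-2}\frac{\e^Q}N .
\]
For $k=\lceil K_1Q\rceil$ with $K_1$ large, the last term is at most half of the left-hand side. Hence $\beta:=|\cB|/2\gtrsim Q^{-20}/N$. The set $\cB\setminus(0,\beta)$ has measure at least $\beta$ and is covered by $\lesssim\ln N$ intervals $[2^j\beta,2^{j+1}\beta]$, $j\geq0$. So there is $h_0\in[\beta,2N^{-2/5}]$ such that $\cB':=\cB\cap[h_0,2h_0]$ satisfies
\begin{equation}\label{eq:theta}
 \theta:=|\cB'|/h_0\gtrsim N^{-3/5}(\ln N)^{-21}.
\end{equation}

\textit{Step 2. Random multiples of almost periods.} Let $M\ge N$ be an integer, to be chosen in Step 4, and $R:=Mh_0$. Let $j$ and $h$ be independent and uniformly distributed on $\{M+1,\dots,2M\}$ and $\cB'$, respectively. The characteristic function $\Theta$ of $jh$ satisfies
\[
 |\Theta(\xi)|\le\frac\pi{R|\xi|}\quad\Bigl(|\xi|\le\frac1{h_0}\Bigr),\qquad
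 |\Theta(\xi)|\lesssim\frac{\ln M}{\theta M}\quad\Bigl(|\xi|\ge\frac1{h_0}\Bigr),\qquad
 \int_\R|\Theta|^2\le\frac{2\pi}{\theta R}.
\]
The first bound follows from $|\sum_j\e^{ijh\xi}|\le1/|\sin(h\xi/2)|$. For the second, $|\sum_j\e^{ijh\xi}|$ is periodic in $h$ with period at most $2\pi h_0$ and mean value $\lesssim\ln M$, so its integral over $[h_0,2h_0]$ is $\lesssim h_0\ln M$. The third holds because the density of $jh$ is bounded by $1/(\theta R)$.

Let $Y_1,Y_2$ be independent copies of $jh$. The density $g$ of $Y_1+Y_2$ is supported in $[0,8R]$. Therefore, for $|t|\le R$,
\[
 \norm{g(\cdot-t)-g}_{L_1}^2\lesssim R\int_\R\min\{1,t^2\xi^2\}|\Theta(\xi)|^4\drm\xi\lesssim\frac{t^2}{R^2}+\frac{\ln^2M}{\theta^3M^2}.
\]
By \eqref{eq:theta}, the last term tends to $0$ as $N\to\infty$, uniformly in $M\ge N$. Hence $\norm{g(\cdot-t)-g}_{L_1}\le\rho/2$ for $|t|\le\ell:=\min\{1,R/K_2\}$ with a suitable $K_2\geq1$. Since $R\ge N\beta$, we have $\ell\gtrsim Q^{-20}$.

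The continuous function $p(x):=\PP(x+Y_1+Y_2\in E)$ has mean at least $\rho$ on every unit interval. Choose $x_k\in[k,k+1]$ with $p(x_k)\ge\rho$ for $k\in\Z$. Then
\begin{equation}\label{eq:F}
 p\ge\rho/2\quad\text{on }F:=\bigcup_k[x_k-\ell,x_k+\ell].
\end{equation}

\textit{Step 3. Extrapolation along progressions.} For measurable $A\subseteq\R$ let $A^+:=\{x:\PP(x+jh\in A)\ge\rho/4\}$. We claim that
\begin{equation}\label{eq:extra}
 \norm f_{A^+}\le\e^{6M}\bigl(\norm f_A+\e^{-14M}\norm f\bigr).
\end{equation}
Let $m:=\lceil\rho M/8\rceil$, $h\in\cB'$ and $\Delta_hf:=f(\cdot+h)-f$. By \eqref{eq:bohr}, $\norm{\Delta_h^lf}\le\varepsilon^l\norm f$ for all $l$. For fixed $x$, the polynomial $\pi_x(t):=\sum_{l<m}\binom tl\Delta_h^lf(x)$ has degree less than $m$ and satisfies $\pi_x(0)=f(x)$. By Newton's formula, for integers $0\le j\le2M$,
\[
 |f(x+jh)-\pi_x(j)|\le e_h(x):=\sum_{l=m}^{2M}\binom{2M}l|\Delta_h^lf(x)|,\qquad\text{and}\qquad\norm{e_h}\le4^M\varepsilon^m\norm f .
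\]
Suppose that $x+jh\in A$ for at least $m$ values $j\in\{M+1,\dots,2M\}$. We express $\pi_x(0)$ by Lagrange interpolation at $m$ of them. The absolute values of the coefficients sum to at most
\[
 \sum_{i=1}^m\frac{(2M)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(4M)^{m-1}}{(m-1)!}\le\e^{4M}.
\]
Hence
\[
 |f(x)|\le\e^{4M}\Bigl(\sum_{j=M+1}^{2M}|(\1_Af)(x+jh)|+e_h(x)\Bigr).
\]
If $x\in A^+$, the supposition holds for a proportion at least $\rho/8$ of all $h\in\cB'$. Averaging over $h\in\cB'$ and using Minkowski's inequality, we obtain
\[
 \norm f_{A^+}\le\frac8\rho\,\e^{4M}\bigl(M\norm f_A+4^M\varepsilon^m\norm f\bigr).
\]
Since $\varepsilon^m\le\e^{-14M}$ and $M$ is large, this proves \eqref{eq:extra}.

\textit{Step 4. Conclusion.} If $x\notin(E^+)^+$, then $p(x)\le\PP(x+Y_1\in E^+)+\rho/4<\rho/2$. So $F\subseteq(E^+)^+$ by \eqref{eq:F}, and two applications of \eqref{eq:extra} give
\[
 \norm f_F\le\e^{12M}\norm f_E+\e^{-M}\norm f .
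\]
On every interval $[\lambda-\frac12,\lambda+\frac12]$, $\lambda\in\Z$, which meets $\Gamma$ we have $d\le2$. The number $n$ of these intervals thus satisfies $n\le\e^2I\lesssim N\e^{-Q}$. As $\ell\gtrsim Q^{-20}$, we get $n\ln^2(\e/\ell)\lesssim N$. Lemma~\ref{lem:turan} yields $\norm f\le\e^{K_3N}\norm f_F$ with $K_3$ independent of $M$. The choice $M:=\lceil(K_3+1)N\rceil$ finishes the proof.
\end{proof}

\section{Final State Observability for L\'evy Processes that Hit Points}\label{sec:levy}

We now state the main result.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1]$ there exists $K>0$ such that the following holds. Let $Z$ be a real-valued L\'evy process which hits points, and let $E\subseteq\R$ be $(\rho,L)$-thick. Then there is $q_0=q_0(\psi,\rho,L)$ such that for all $q\ge q_0$ and $T\ge KL\kappa(q)$,
\[
 \forall f\in L_2(\R):\quad\norm{S(T)f}\le\e^{KLq\kappa(q)}\Bigl(\int_0^T\norm{S(t)f}_E^2\drm t\Bigr)^{1/2}.
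\]
If in addition $Z$ has paths of unbounded variation, then \eqref{OBS} holds for every $T>0$.
\end{theorem}

\begin{remark}
The pure drift $Z_t=t$ shows that the restriction on $T$ cannot be dropped for bounded variation. Thickness is necessary for every L\'evy process, by the usual argument \cite{EV,WWZZ}. Indeed, if $E$ is not thick, there are $x_k$ with $|E\cap(x_k-k,x_k+k)|\to0$. For $f(\cdot-x_k)$ with fixed $f\ne0$, the left-hand side of \eqref{OBS} is a positive constant, while the right-hand side tends to $0$.
\end{remark}

We recall some properties of negative-definite functions; see \cite[Section 3.6]{Jac}. We have $\psi(-\xi)=\overline{\psi(\xi)}$ and $|\psi(\xi)|\le c_\psi(1+\xi^2)$. The square root of the modulus of a negative-definite function is subadditive. This applies to $\psi$, to $\Re\psi$, and to the symbol $(\xi,y)\mapsto\psi(\xi)-iy$ of the process $(Z_t,t)$. Write
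\[
 \Gamma_r:=\{\xi\in\R:|\psi(\xi)|\le r\}.
\]
The last of these subadditivity properties shows that, for all $y\in\R$ and $r>0$,
\begin{equation}\label{eq:translate}
 \{|\psi-iy|\le r\}\text{ is contained in a translate of }\Gamma_{4r}.
\end{equation}

Besides \eqref{HIT}, we use the following part of the Kesten--Bretagnolle theorem; see \cite{Bre}, \cite[Section 43]{Sat} and \cite[Theorem II.19]{Ber}. If $Z$ hits points and has unbounded variation, then for every $q>0$ the measure $U^q:=\int_0^\infty\e^{-qt}\,\PP(Z_t\in\cdot)\drm t$ has a bounded continuous density $u_q$.

\begin{lemma}\label{lem:kappa}
Assume \eqref{HIT}. For $\Re z\ge q>0$ we have
\[
 \int_\R\Re\frac1{z+\psi(\xi)}\drm\xi\le\kappa(q).
\]
In particular, $\kappa$ is non-increasing. If $Z$ has unbounded variation, then $\kappa(q)\to0$ as $q\to\infty$.
\end{lemma}

\begin{proof}
Let $\gamma_\delta$ be the Gaussian density with characteristic function $\e^{-\delta\xi^2}$. By Fubini's theorem,
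\[
 \int_\R\frac{\e^{-\delta\xi^2}}{z+\psi(\xi)}\drm\xi=2\pi\int_0^\infty\e^{-zt}\,\EE\gamma_\delta(Z_t)\drm t .
\]
The modulus of the right-hand side is at most its value at $z=q$. Taking real parts and letting $\delta\to0$, the first claim follows by monotone convergence. For unbounded variation the same formula gives $\kappa(q)=2\pi u_q(0)$. The resolvent equation reads $u_q=u_1-(q-1)U^q*u_1$, and $(q-1)U^q\to\delta_0$ weakly. Hence $u_q(0)\to0$.
\end{proof}

The function $V(r):=|\Gamma_r|$ need not be doubling. It becomes doubling after adding a term which \eqref{HIT} controls. Define
\[
 V_0(r):=\bigl|\{\xi\in\Gamma_r:\Re\psi(\xi)\ge|\psi(\xi)|/16\}\bigr|,\qquad G(r):=\sum_{k\ge1}17^{-k}V_0(2^kr),\qquad N:=V+G .
\]
All these functions are non-decreasing.

\begin{lemma}\label{lem:N}
Assume \eqref{HIT}.
\begin{enumerate}
\item For all $r>0$ we have $N(2r)\le17N(r)$ and
\[
 V(r)\le4r\kappa(r),\qquad\frac{G(r)}r\le\int_r^\infty\frac{G(t)}{t^2}\drm t\le\int_r^\infty\frac{V_0(t)}{t^2}\drm t\le32\kappa(r).
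\]
\item Let $E$ be $(\rho,1)$-thick. There are $K_0=K_0(\rho)$ and $r_0=r_0(\psi,\rho)$ such that for $r\ge r_0$ we have $N(r)\ge r^{1/3}$ and
\[
 \norm f\le\e^{K_0N(r)}\norm f_E
\]
for all $f\in L_2(\R)$ with spectrum in a translate of $\Gamma_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\Gamma_r$ we have $\Re(r+\psi)^{-1}\ge1/(4r)$, which gives the bound for $V$. Where $\Re\psi\ge|\psi|/16$, we have $\Re(r+\psi)^{-1}\ge1/(32\max\{r,|\psi|\})$. Thus
\[
 \int_r^\infty\frac{V_0(t)}{t^2}\drm t=\int_{\{\Re\psi\ge|\psi|/16\}}\frac{\mathrm d\xi}{\max\{r,|\psi(\xi)|\}}\le32\kappa(r).
\]
The bounds for $G$ follow from monotonicity and $\sum_{k\ge1}(2/17)^k\le1$.

If $\xi\in\Gamma_{2r}$ and $\Re\psi(\xi)<|\psi(\xi)|/16$, then $|\psi(\xi)-ijr/4|\le r/4$ for one of the $17$ integers $j$ with $|j|\le8$. By \eqref{eq:translate}, $V(2r)\le17V(r)+V_0(2r)$. Adding the identity $G(2r)=17G(r)-V_0(2r)$ gives $N(2r)\le17N(r)$.

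(b) Let $d:=\sqrt{|\psi|/r}$. By (a), $|\{d\le t\}|\le N(t^2r)\le17N(r)t^{10}$ for $t\ge1$. For large $r$, the set $\Gamma_r$ contains $[-c\sqrt r,c\sqrt r]$ with $c=c(\psi)>0$, and so $2c\sqrt r\le N(r)\le36\kappa(1)r$. Hence Theorem~\ref{thm:UP} applies for large $r$, with $17N(r)$ in place of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $Z$ by $Z/L$ multiplies $\kappa$ by $L$, so we may assume $L=1$. Let $q$ be large and $\omega:=q+\psi$. We apply Theorem~\ref{thm:abstract} to $H:=\omega(D)$ in $L_2(\R)$, with $C$ the restriction to $E$. Implicit constants depend only on $\rho$.

\textit{Step 1. The superharmonic function.} For $\Re z\ge0$ set
\[
 W_1(z):=\int_\R\Bigl(1-\Bigl|\frac{z-\omega(\xi)}{z+\overline{\omega(\xi)}}\Bigr|^2\Bigr)\drm\xi,\qquad
 W_2(z):=\int_{q/2}^\infty\min\{\Re z,t\}\frac{G(t)}{t^2}\drm t .
\]
The integrand $w_\xi(z)$ of $W_1$ satisfies
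\begin{equation}\label{eq:laplace}
 w_\xi(z)=\frac{4\Re z\,\Re\omega(\xi)}{|z+\overline{\omega(\xi)}|^2},\qquad-\Delta w_\xi(z)=\frac{16(\Re\omega(\xi))^2}{|z+\overline{\omega(\xi)}|^4}.
\end{equation}
For bounded $z$ it is dominated by a multiple of $\Re(1/\omega(\xi))$. Hence $W_1$ is continuous, non-negative and superharmonic. The same holds for $W_2$, which is a concave function of $\Re z$. Lemmas~\ref{lem:kappa} and~\ref{lem:N}(a) give
\begin{align*}
 W_1(z)&\le4\Re z\int_\R\Re\frac1{\bar z+q+\psi(\xi)}\drm\xi\le4\kappa(q)\Re z,\\
 W_2(z)&\le\Bigl(\frac{G(q)}q+\int_q^\infty\frac{G(t)}{t^2}\drm t\Bigr)\Re z\le64\kappa(q)\Re z .
\end{align*}

\textit{Step 2. Strict superharmonicity near the spectrum.} Let $\zeta=r+iy$ with $\dist(\zeta,\sigma(H))\le1$. Then $r\ge q-1$, and there is $\xi_0$ with $|\omega(\xi_0)-\zeta|\le2$. Note that
\begin{equation}\label{eq:Sigma}
 \xi_0\in\Sigma:=\{|\omega-\zeta|<r/4\}\subseteq\{|\psi-iy|\le2r\}.
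\end{equation}
For $\xi\in\xi_0+\Gamma_{r/16}$, subadditivity gives
\[
 \sqrt{\Re\omega(\xi)}\ge\sqrt{r-2}-\tfrac14\sqrt r\ge\tfrac12\sqrt r,\qquad\sqrt{|\psi(\xi)-iy|}\le\sqrt{2r}+\tfrac14\sqrt r\le\sqrt{3r}.
\]
For these $\xi$ and $z\in B(\zeta,r/8)$ we thus have $|z+\overline{\omega(\xi)}|\le|z-iy|+|\omega(\xi)-iy|\le7r$. By \eqref{eq:laplace}, $-\Delta w_\xi\gtrsim r^{-2}$ on this disc, and so $w_\xi(\zeta)-\cM_{r/8}w_\xi(\zeta)\gtrsim1$. Integration in $\xi$ yields
\[
 W_1(\zeta)-\cM_{r/8}W_1(\zeta)\gtrsim V(r/16).
\]
On the same disc, $-\Delta W_2=G(\Re z)/(\Re z)^2$ in the sense of distributions. Therefore
\[
 W_2(\zeta)-\cM_{r/8}W_2(\zeta)\gtrsim G(r/16).
\]

\textit{Step 3. Conclusion.} The range of $P(B(\zeta,r/4))$ consists of the functions whose Fourier transform vanishes outside $\Sigma$. By \eqref{eq:Sigma} and \eqref{eq:translate}, their spectrum lies in a translate of $\Gamma_{8r}$. By Lemma~\ref{lem:N}, they satisfy
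\[
 r\norm f\le\exp\bigl(\ln r+K_0N(8r)\bigr)\norm f_E,\qquad\text{where }\ln r+K_0N(8r)\lesssim N(r/16).
\]
By Step 2, \eqref{eq:localUP} holds for $W:=K'(W_1+W_2)$ with $K'=K'(\rho)$. By Step 1 we may take $\tau=68K'\kappa(q)$. Theorem~\ref{thm:abstract} gives the estimate with $K=340K'$. The last assertion follows from Lemma~\ref{lem:kappa}.
\end{proof}

If the symmetrised process hits points, Lemma~\ref{lem:N} can instead be combined with the Lebeau--Robbiano iteration, as in \cite{Mil,DM,GMS}. This gives a result in all $L_p$-spaces. Its assumption follows from \eqref{DISS}, and for symmetric processes it coincides with \eqref{HIT}.

\begin{theorem}\label{thm:Lp}
Let $Z$ be a real-valued L\'evy process with $\int_\R(1+\Re\psi(\xi))^{-1}\drm\xi<\infty$, let $E\subseteq\R$ be thick and $T>0$. Then there exists $C_{\mathrm{obs}}\ge0$ such that for all $p\in[1,\infty]$ and $f\in L_p(\R)$,
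\[
 \norm{S(T)f}_{L_p(\R)}\le C_{\mathrm{obs}}\int_0^T\norm{S(t)f}_{L_p(E)}\drm t .
\]
\end{theorem}

\begin{proof}
We may assume that $E$ is $(\rho,1)$-thick. The function $\Re\psi$ is a L\'evy symbol satisfying \eqref{HIT}, and in this proof $\Gamma_r$ and $N$ refer to it. Then $V=V_0$, so $\int_1^\infty N(r)r^{-2}\drm r<\infty$. Constants may depend on $\psi$ and $\rho$, and $r$ is large. In particular, $\Gamma_r+[-3,3]\subseteq\Gamma_{4r}$ and $|\Gamma_{4r}|\lesssim r$, so $\Gamma_r$ is bounded. Let $\chi_r$ be the convolution of $\1_{\Gamma_r+[-1,1]}$ with a fixed smooth probability density supported in $[-1,1]$, and $P_r:=\chi_r(D)$.

\textit{Step 1. Uncertainty principle.} Fix a Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in $[-1,1]$. For $x\in\R$ the function $g:=\phi(\cdot-x)P_rf$ lies in $L_1\cap L_\infty$ and has spectrum in $\Gamma_{4r}$. By Lemma~\ref{lem:N}(b),
\[
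 \norm g_{L_\infty}^2\lesssim r\norm g^2\le r\e^{2K_0N(4r)}\norm g_{L_\infty}\norm g_{L_1(E)}.
\]
Hence $|P_rf(x)|\lesssim r\e^{2K_0N(4r)}\int_E|P_rf(y)||\phi(y-x)|\drm y$. Young's inequality gives $\norm{P_rf}_{L_p(\R)}\le\e^{cN(r)}\norm{P_rf}_{L_p(E)}$.

\textit{Step 2. Dissipation estimate.} Let $\psi_1$ be the symbol of the process obtained by removing all jumps of modulus greater than $1$. Then $\psi-\psi_1$ is a bounded L\'evy symbol. For $1/r\le t\le1$ we have $\int|\e^{-t\psi_1}|\lesssim1/t\le r$. So the corresponding law has a density bounded by a multiple of $r$, and its second moment is $\lesssim1$. By Plancherel's theorem, $\norm{(\e^{-t\psi_1})'}^2\lesssim r$. As $\chi_r=1$ on $\Gamma_r$, the function $m:=(1-\chi_r)\e^{-t\psi_1}$ satisfies $\norm m^2\lesssim r\e^{-rt}$ and $\norm{m'}^2\lesssim r$. By the Carlson--Beurling inequality, the convolution kernel of $m(D)$ has $L_1$-norm $\lesssim(\norm m\norm{m'})^{1/2}$. Thus
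\[
 \norm{(\id-P_r)S(t)}_{\cL(L_p(\R))}\lesssim\sqrt r\,\e^{-rt/4}\qquad(1/r\le t\le1).
\]

\textit{Step 3. Iteration.} By Steps 1 and 2 there is $c'>0$ such that, with $a_k:=c'N(2^k)$ and for large $k$,
\[
 \norm{S(t)f}_{L_p(\R)}\le\e^{a_k}\bigl(\norm{S(t)f}_{L_p(E)}+\e^{-2^kt/4}\norm f_{L_p(\R)}\bigr)\qquad(2^{-k}\le t\le1).
\]
The numbers $\tau_k:=2^{4-k}a_{k+1}$ are summable. For large $k$ we have $2^{1-k}\le\tau_k\le1$ and $2\e^{-a_k}\le\tau_k$. Averaging over $t\in(\tau_k/2,\tau_k)$ gives
\[
 \e^{-2a_k}\norm{S(\tau_k)f}_{L_p(\R)}-\e^{-2a_{k+1}}\norm f_{L_p(\R)}\le\int_0^{\tau_k}\norm{S(t)f}_{L_p(E)}\drm t .
\]
Let $T_k:=\sum_{j\ge k}\tau_j$ and choose a large $k_0$ with $T_{k_0}\le T$. We apply the last inequality to $S(T_{k+1})f$ and sum over $k\ge k_0$. The left-hand side telescopes, and the claim follows with $C_{\mathrm{obs}}=\e^{2a_{k_0}}$.
\end{proof}

\section{Final State Observability for Stable Processes and Further Examples}\label{sec:stable}

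We first give an obstruction for symbols with a holomorphic extension. For the powers $c\xi^\alpha$ with $\alpha<1$, and for $|\xi|$, its conclusion was obtained by other methods in \cite{Koe,Lis}; see also the account in \cite{AK}. Let $\Omega_0:=\{\Re z>0,\ |\Im z|<2\}$.

\begin{proposition}\label{prop:negative}
Let $\Omega\subseteq\C$ be a domain disjoint from $\{\Re z\le1,\ |\Im z|\le1\}$, with Green function $g_\Omega$. Assume that $\psi|_{(0,\infty)}$ extends holomorphically to $\Omega\cup\Omega_0$ with real part bounded below, and that
\[
 \int_{\Omega\cap\R}g_\Omega(z,\xi)\drm\xi=\infty\qquad(z\in\Omega).
\]
If $\R\setminus E$ contains a non-empty open interval, then \eqref{OBS} fails for every $T>0$.
\end{proposition}

\begin{proof}
We may assume $E\cap(-2a,2a)=\emptyset$ for some $a>0$. Suppose that \eqref{OBS} holds. Then there is $v\in L_2((0,T)\times E)$, extended by zero, with $\int_{-a}^aS(T)f\drm x=\int_0^T\int_\R v\,S(t)f\drm x\drm t$ for all $f$. Hence, for almost all $\xi\in\R$,
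\begin{equation}\label{eq:moment}
 \e^{-T\psi(\xi)}\frac{2\sin(a\xi)}\xi=F_+(\xi)+F_-(\xi),\qquad F_\pm(\xi):=\int_0^T\e^{-t\psi(\xi)}\int_{\pm x\ge2a}\e^{ix\xi}v(t,x)\drm x\drm t .
\end{equation}
Write $y=\Im z$. The function $F_\pm$ is holomorphic on the part of $\Omega\cup\Omega_0$ where $\pm y>0$. There it satisfies $|F_\pm(z)|\lesssim|y|^{-1/2}\e^{-2a|y|}$, and it attains its boundary values on $(0,\infty)$ locally in $L_2$. By \eqref{eq:moment} and Morera's theorem, $F_+$ extends holomorphically to $\Omega\cup\Omega_0$, and $F(z):=\e^{-iaz}F_+(z)$ satisfies
\[
 |F(z)|\lesssim(1+|y|^{-1/2})\e^{-ay_+},\qquad y_+:=\max\{y,0\}.
\]
If $z\in\Omega$ and $|y|\le1$, then $B(z,1)\subseteq\Omega_0$, and averaging over this disc removes the singular factor. Thus $\ln|F|\le c-ay_+$ on $\Omega$.

If $F\not\equiv0$ on $\Omega$, then $c-\ln|F|-ay_+$ is a non-negative superharmonic function on $\Omega$. Its Riesz measure dominates a positive multiple of Lebesgue measure on $\Omega\cap\R$. By the Riesz decomposition theorem, the Green potential of this measure is finite wherever $F\ne0$, contrary to the assumption. So $F_+=0$ on $\Omega\cap\R$. In the same way $F_-=0$ there, which contradicts \eqref{eq:moment}.
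\end{proof}

\begin{corollary}\label{cor:stable}
Let $Z$ be a non-deterministic real-valued stable process of index $\alpha\in(0,2]$, with arbitrary skewness and drift. The following are equivalent.
\begin{enumerate}
\item $Z$ hits points.
\item For every thick set $E$ there is $T>0$ such that \eqref{OBS} holds.
\item \eqref{OBS} holds for some $T>0$ and some $E$ whose complement has an interior point.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b), and (b) clearly implies (c). For $\xi>0$ the symbol has the form
\[
 \psi(\xi)=c\xi^\alpha+ib\xi\quad(\alpha\ne1),\qquad\psi(\xi)=c\xi+ib\xi\ln\xi\quad(\alpha=1),
\]
with $\Re c>0$ and $b\in\R$. Condition \eqref{HIT} holds if $\alpha>1$ or $b\ne0$. So if (a) fails, then $\psi(\xi)=c\xi^\alpha$ with $\alpha\le1$. In this case $\Re(cz^\alpha)\ge0$ on the half-plane $\{\Re(cz)>0\}$, which contains $\Omega_0$ up to a bounded set. For $\Omega:=\{\Re(cz)>2|c|\}$ and fixed $z\in\Omega$ we have $g_\Omega(z,\xi)\gtrsim1/\xi$ as $\xi\to\infty$. By Proposition~\ref{prop:negative}, (c) fails.
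\end{proof}

In the closing examples $E$ is a thick set, $T$ is small in the bounds for $C_{\mathrm{obs}}$, and constants depend on $\psi$ and $E$.

\begin{example}
\begin{enumerate}
\item For stable processes of index $\alpha>1$ we have $\kappa(q)\lesssim q^{1/\alpha-1}$. Theorem~\ref{thm:main} gives $C_{\mathrm{obs}}\le\exp(cT^{-1/(\alpha-1)})$, the same rate as the Lebeau--Robbiano method \cite{Mil,GMS}.

\item An asymmetric Cauchy process ($\alpha=1$, $b\ne0$) has unbounded variation. Splitting the integral at $|\xi|=q/\ln q$ shows that $\kappa(q)\lesssim1/\ln q$ for large $q$. Hence \eqref{OBS} holds for every $T>0$, with $C_{\mathrm{obs}}\le\exp(\exp(c/T))$. The symmetric Cauchy process with the same $\Re\psi$ violates \eqref{OBS} for every $T$ as soon as $E$ omits an interval.

\item The function $\psi(\xi)=|\xi|\ln(1+|\xi|)=\int_1^\infty\frac{\xi^2}{|\xi|+t}\frac{\mathrm dt}t$ is the symbol of a subordinated Brownian motion, because $\lambda\mapsto\lambda/(\sqrt\lambda+t)$ is a Bernstein function \cite[Proposition 7.1]{SSV}. It violates \eqref{HIT}. Its extension $z\ln(1+z)$ is injective on $\{\Re z>0\}$, since the derivative has positive real part. It tends to $\infty$ with $z$, and its real part is non-positive on $i\R$ and at least $-\pi$ on $\Omega_0$. So for large $a$ it maps $\Omega:=\{\Re z>0,\ \Re\psi(z)>a\}$ conformally onto $\{\Re z>a\}$. Thus $g_\Omega(z,\xi)\gtrsim1/(\xi\ln\xi)$ as $\xi\to\infty$. By Proposition~\ref{prop:negative}, \eqref{OBS} fails for every $T$ if $E$ omits an interval.

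\item A process of unbounded variation without negative jumps passes below every negative level with positive probability, and it does so continuously. Hence it hits points, and \eqref{OBS} holds for every $T>0$. Consider for instance the process without Gaussian part and with L\'evy measure $\sum_{k\ge1}a_k^{-1}\delta_{a_k}$, where $a_k:=2^{-3^k}$. Then
\[
 \Re\psi(2\pi/a_k)\le2\pi^2a_k^{-2}\sum_{j>k}a_j\le4\pi^2a_k\to0 .
\]
So the laws of $Z_t$ have no densities, and $\norm{(\id-\chi(D))S(t)}_{\cL(L_2(\R))}\ge1$ for every $t>0$ and every compactly supported cut-off $\chi$. There is no dissipation estimate for the high frequencies, yet the semigroup is final state observable from every thick set in every time.
\end{enumerate}
\end{example}

\end{document}
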